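# On Limited-Delay Lossy Coding of Individual Sequences: A Short Proof by Comparing Two Runs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a finite set of fixed-rate, limited-delay source codes with finite-memory decoders, a bounded distortion measure, and a known sequence length $N$. Weissman and Merhav constructed a code of the same rate and delay, with a randomized encoder, whose expected distortion per symbol is within $O(N^{-1/3})$ of the best in the set on every individual sequence. They also bounded the probability of a larger excess. We give a shorter proof, in which both bounds come from one estimate comparing two independent runs of the encoder. It uses only the inequalities of Jensen and Markov and the bound $\cosh t\le e^{t^2/2}$. This proof assumes that the reference encoders do not read the random bits used to choose among them, which is automatic when they are deterministic. Applying the same estimate twice removes the assumption. Our deviation exponent is, up to a constant, the one derived in the original proof. The December 2000 statement of the theorem displays a better dependence on the size and memory of the reference set, and we show that this version is false.

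## 1 Introduction

In real-time communication, each source symbol must be reproduced before much more of the source has been seen, and often no statistical model is available. A natural goal is then to do nearly as well, on every individual sequence, as the best member of a reference class of codes. Linder and Lugosi [9] posed this problem for scalar quantizers. Weissman and Merhav [11, Theorem 1] treated any finite class of limited-delay codes with finite-memory decoders, under a bounded distortion measure. Their theorem is the subject of this work.

The code of [11] cuts time into blocks. For each block it draws a reference code by exponential weighting, names it to the decoder, and follows it. The analysis has the two stages customary in prediction theory (cf. [3, Chapters 2 and 4]). First, Hoeffding's lemma and a logarithmic potential bound a sum of conditional expected distortions. Second, the Hoeffding–Azuma martingale inequality relates this sum to the actual distortion.

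We keep the code and replace both stages by one observation. Let $T$ be the total loss of the codes drawn, and let $\eta$ be the weighting parameter. Then $\mathbb{E}e^{-\eta T}$ *equals* the average of $e^{-\eta\cdot\text{loss}}$ over the reference class. Comparing $T$ with the best reference code therefore reduces to comparing $T$ with an independent copy $T'$. The difference $T-T'$ is a sum of independent, bounded, symmetric terms, so its exponential moments are bounded by a power of $\cosh$. The proof needs no mean distortions, martingales or concentration theorems.

Several ingredients are borrowed. The block scheme is that of [11]. The product behind the identity is the familiar telescoping of the "mix loss", whose monotonicity in $\eta$ is our Jensen step [4, Lemma 1]. Symmetrization is classical, and Audibert [2] compares independent draws from a Gibbs distribution to bound expected risk. Luo and Schapire [10] obtain high-probability regret bounds without concentration theorems. Their argument either tunes exponential weighting to the confidence level or uses a different algorithm. Our contribution is to read the telescoping product as a Laplace transform of the actual loss and to symmetrize the whole run. This handles the mean and all confidence levels at once, for the original code.

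Later work has pursued other goals. György, Linder and Lugosi [5] gave efficient implementations for scalar quantizers. György and Neu [6] improved the expected redundancy to $O(\sqrt{(\log N)/N})$ by a more elaborate scheme with random switching times. Altschuler and Talwar [1] gave high-probability bounds for prediction with few switches, using algorithms that depend on the confidence level. We claim no new rate.

Section 2 fixes the model, and Section 3 contains the theorem and its proof. Section 4 settles two points about the statement in [11]. Subsection 4.A lets the reference encoders share all of the encoder's randomization, a case that the argument of [11] does not cover. Subsection 4.B shows that the exponent displayed in [11] must be corrected to the one proved here.

## 2 Problem Formulation

Logarithms are natural, all maps are measurable, and $x^i=(x_1,\dots,x_i)$. Fix an integer $M\ge2$, the rate $R=\log M$, and a distortion measure $\rho:\mathcal X\times\hat{\mathcal X}\to[0,B]$.

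A delay-$d$ source code $(E,D)$ produces channel symbols and reproductions
$$y_i=E_i(x^{i+d},U^i)\in\{1,\dots,M\},\qquad \hat x_i=D_i(y^i),$$
where $U_1,U_2,\dots$ are independent and uniform on $[0,1]$. The class of these codes is $\mathcal F^d(R)$. The subclass $\mathcal F^d_s(R)$ consists of those in which each $D_i$ depends only on the symbols $y_j$ with $i-s\le j\le i$.

For a code $c$, write $\rho_c^N(\mathbf x)=\sum_{i=1}^N\rho(x_i,\hat x_i)$. Given a finite reference class $\mathcal A\subset\mathcal F_s^d(R)$, put
$$\Delta=\rho^N_{(E,D)}(\mathbf x)-\min_{c\in\mathcal A}\rho^N_c(\mathbf x),\qquad a=\log|\mathcal A|,\qquad H=\log(|\mathcal A|e^{sR}).$$
We assume $|\mathcal A|\ge2$, since a single code can simply be followed.

If the reference encoders are randomized, the law of $\Delta$ depends on how their randomization relates to that of $(E,D)$. Separating odd and even binary digits turns each $U_i$ into two independent uniform variables $U_i'$ and $V_i$. Under the *split convention*, the reference codes run on $\{U_i'\}$, which leaves $\{V_i\}$ for the choices made by $(E,D)$. For deterministic reference encoders this is no restriction. Subsection 4.A dispenses with the convention.

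## 3 Generic Result

**Theorem 1** *Let $\mathcal A\subset\mathcal F^d_s(R)$ be finite with $|\mathcal A|\ge2$, and adopt the split convention. For every $N\ge1$ there is a code $(E,D)\in\mathcal F^d(R)$ such that, for all $\mathbf x\in\mathcal X^\infty$,*
$$\mathbb E\{\Delta/N\}\le C_2\,(aH)^{1/3}N^{-1/3},\tag{1}$$
*and, for every $\varepsilon>0$ with $N>C_1aH/\varepsilon^3$,*
$$\Pr\{\Delta/N\ge\varepsilon\}\le\exp\left\{-C_3\left(\frac{a}{H^2}\right)^{1/3}\varepsilon^2N^{2/3}\right\}.\tag{2}$$
*One may take $C_1=1536B^3$, $C_2=8B$ and $C_3=1/(67B^2)$.*

*Discussion:* As in [11], the code depends on $N$ but not on $\varepsilon$ or $\mathbf x$, its rate is exactly $R$, and its decoder is deterministic. Inequality (1) is [11, (2)]. Up to the constant, inequality (2) is the bound [11, (12)] with which the original proof ends. The statement [11, (3)] has $H$ in place of $H^2$. This is a slip in substitution, and subsection 4.B shows that the resulting claim is false.

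The proof rests on the following estimate. In this section we need it only for the uniform distribution on $\mathcal A$.

**Lemma 2** *Let $(\Omega,\pi)$ be a probability space, let $f_1,\dots,f_n:\Omega\to[0,1]$, and put $F_k=f_1+\dots+f_k$, $F_0=0$. Fix $\eta>0$. Draw $\omega_1,\dots,\omega_n$ independently, where $\omega_k$ has $\pi$-density proportional to $e^{-\eta F_{k-1}}$, and let $T=\sum_kf_k(\omega_k)$. Then, for all $t\ge\eta$,*
$$\mathbb Ee^{tT}\cdot\left(\int e^{-\eta F_n}\,d\pi\right)^{t/\eta}\le e^{nt^2/2}.\tag{3}$$
*In particular, if the point $\omega$ has mass $p>0$, then*
$$\mathbb Ee^{t(T-F_n(\omega))}\le p^{-t/\eta}\,e^{nt^2/2}.\tag{4}$$

*Proof:* Let $X_k=f_k(\omega_k)$ and $W_k=\int e^{-\eta F_k}d\pi$. The law of $\omega_k$ gives $\mathbb Ee^{-\eta X_k}=W_k/W_{k-1}$, so by independence
$$\mathbb Ee^{-\eta T}=W_n.$$
Let $T'=\sum_kX_k'$ come from a second, independent run. Each $X_k-X_k'$ is symmetric and lies in $[-1,1]$. Jensen's inequality for the power $t/\eta\ge1$ therefore gives
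$$\mathbb Ee^{tT}\big(\mathbb Ee^{-\eta T'}\big)^{t/\eta}\le\mathbb Ee^{t(T-T')}=\prod_{k=1}^n\mathbb E\cosh\big(t(X_k-X_k')\big)\le(\cosh t)^n\le e^{nt^2/2}.$$
This is (3). For (4), use $W_n\ge pe^{-\eta F_n(\omega)}$. □

*Proof of Theorem 1:* Rescale so that $B=1$. A member of $\mathcal A$ can be named with $m=\lceil a/R\rceil$ channel symbols. Put
$$h=3H,\qquad\delta=(ah/N)^{1/3}.$$
Since $R,H\ge\log2$, we have $m+s\le H/R+1\le h$. The hypothesis on $N$ says that $\varepsilon>8\delta$. If $\delta\ge1/2$, both claims hold for any code, because $\Delta/N\le1$.

Assume then that $\delta<1/2$. Cut $\{1,\dots,N\}$ into $n$ blocks of length $l=\lceil h/\delta\rceil$, the last possibly shorter, and write $\nu=N/l$. Since $1<h/\delta=N\delta^2/a<N$, we have $l\le\min\{2h/\delta,N\}$. Hence
$$n\le2\nu,\qquad a\le2\nu\delta^2,\qquad\nu\ge\tfrac12(a/h^2)^{1/3}N^{2/3}.\tag{5}$$

Let $f_k(c)$ be the distortion of $c\in\mathcal A$ on block $k$, divided by $l$, and let $F_k=f_1+\dots+f_k$. At the first instant $i$ of block $k$, the encoder knows $F_{k-1}$ from simulating the reference codes. It uses $V_i$ to draw $c_k\in\mathcal A$ with probability proportional to $e^{-\delta F_{k-1}(c_k)}$. It names $c_k$ in the first $m$ channel symbols of the block, and then copies the channel symbols of $c_k$. The decoder outputs a fixed symbol for the first $m+s$ instants of the block, and then applies the decoder of $c_k$. After time $N$ the code is arbitrary. This defines a member of $\mathcal F^d(R)$.

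Because the decoder of $c_k$ has memory $s$, our reproduction agrees with that of $c_k$ at all but at most $h$ instants of block $k$. Moreover, $nh/l\le2\nu\delta$. Thus, with $T=\sum_kf_k(c_k)$ and $L=\min_c\rho^N_c(\mathbf x)/l$,
$$\nu\Delta/N=\Delta/l\le T-L+2\nu\delta.\tag{6}$$

Fix $\mathbf x$ and $\{U_i'\}$. The $f_k$ are then fixed and the $c_k$ are independent. Apply (4) at the best reference code, with $p=e^{-a}$ and $\eta=\delta$. By (5) and (6),
$$\mathbb Ee^{\nu t\Delta/N}\le\exp\left\{2\nu\delta t+\frac{at}{\delta}+\frac{nt^2}{2}\right\}\le e^{\nu t(4\delta+t)}\qquad(t\ge\delta).\tag{7}$$
Averaging over $\{U_i'\}$ preserves this bound.

Taking $t=\delta$ in (7), Jensen's inequality gives $\mathbb E\{\Delta/N\}\le5\delta$, which implies (1). Taking $t=\varepsilon/4$, Markov's inequality gives
$$\Pr\{\Delta/N\ge\varepsilon\}\le e^{-\nu t(\varepsilon-4\delta-t)}\le e^{-\nu\varepsilon^2/16},$$
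which implies (2) by the last part of (5). □

## 4 Complements

### A Shared Randomization

In [11], the reference encoders may read the very variable with which the next code is drawn. Such an encoder can tell whether it has been selected, and can perform badly just then. The last step of [11, (7)] therefore needs an independence assumption, such as the split convention. The theorem itself needs no such assumption, as two applications of Lemma 2 show. The device of placing a prior on the weighting parameter comes from work on quantile regret bounds (see [8] and the references there).

**Theorem 3** *Let $\mathcal A\subset\mathcal F^d_s(R)$ be finite with $|\mathcal A|\ge2$. For every $N\ge1$ there is a code $(E,D)\in\mathcal F^d(R)$ for which the conclusions of Theorem 1 hold, with $C_1=12288B^3$, $C_2=12B$ and $C_3=1/(533B^2)$, under every joint law of the randomization sequences of $(E,D)$ and the members of $\mathcal A$. In particular, all these codes may use the same sequence.*

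*Proof:* Keep $B=1$ and the parameters of Section 3. Again we may assume $\delta<1/2$, and the hypothesis on $N$ now says that $\varepsilon>16\delta$.

Let $\pi$ be uniform on $\Omega=\mathcal A\times[0,1]^N$. Regard $\omega=(c,u)$ as the deterministic code obtained by freezing the randomization of $c$ at $u$. Let $f_k(\omega)$ be its distortion on block $k$, divided by $l$. These functions depend only on $\mathbf x$.

For each $j\ge1$, the encoder privately draws a sequence $\omega_{j,1},\dots,\omega_{j,n}$ as in Lemma 2, with $\eta=j\delta$. Call its total loss $T_j$. Using fresh randomness, it also draws indices $j_1,\dots,j_n$ as in Lemma 2, with prior masses $2^{-j}$, losses $j\mapsto f_k(\omega_{j,k})$, and $\eta=\delta$. In block $k$ it follows $\omega_{j_k,k}$. Only the $\mathcal A$-component has to be named, because decoders do not depend on $u$. Hence (6) holds with $T=\sum_kf_k(\omega_{j_k,k})$.

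All draws for a block can be made from the $U_i$ at its first instant. Indeed, a uniform variable splits into countably many independent ones, and every probability kernel into a standard Borel space can be sampled by a measurable function of its argument and a uniform variable [7, Lemmas 3.21 and 3.22].

Let $t=j\delta$. Applying (4) conditionally on all the private sequences, and applying (3) to the $j$-th of them, gives
$$\mathbb Ee^{tT}\le2^{j^2}e^{nt^2/2}\,\mathbb Ee^{tT_j},\qquad\mathbb Ee^{tT_j}\int e^{-tF_n}d\pi\le e^{nt^2/2}.$$
Under any joint law,
$$\mathbb Ee^{-tL}\le\sum_{c\in\mathcal A}\mathbb Ee^{-t\rho_c^N(\mathbf x)/l}=e^a\int e^{-tF_n}d\pi.$$
By (5), $a+j^2\log2\le2aj^2\le4\nu t^2$ and $nt^2\le2\nu t^2$. The Cauchy–Schwarz inequality now yields
$$\mathbb Ee^{t(T-L)/2}\le\big(\mathbb Ee^{tT}\,\mathbb Ee^{-tL}\big)^{1/2}\le e^{3\nu t^2}.$$
Together with (6), this shows that
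$$\mathbb Ee^{\nu t\Delta/(2N)}\le e^{4\nu t^2}\qquad(t=\delta,2\delta,3\delta,\dots).$$
Jensen's inequality at $t=\delta$ gives $\mathbb E\{\Delta/N\}\le8\delta$. Markov's inequality at $t=\delta\lfloor\varepsilon/(16\delta)\rfloor\in[\varepsilon/32,\varepsilon/16]$ gives $\Pr\{\Delta/N\ge\varepsilon\}\le e^{-\nu\varepsilon^2/128}$. The stated constants follow from $h=3H$ and (5). □

### B The Exponent in the Deviation Bound

The exponent in [11, (12)] contains the factor $(\alpha/(2\beta))^{2/3}$, where $\alpha=B\sqrt{a/2}$ and $\beta=BH/R$. This factor equals $\frac12R^{2/3}(a/H^2)^{1/3}$, in agreement with (2). The factor $(a/H)^{1/3}$ displayed in [11, (3)] is the case $\gamma=1$ of the following result.

**Proposition 4** *Let $M=2$, $B=1$ and $d=0$. There are countable alphabets and a distortion measure such that, for every $\gamma<2$ and all $C_1,C_3>0$, the deviation bound of Theorem 1 becomes false when $H^2$ is replaced by $H^\gamma$. It fails even for classes of two deterministic codes.*

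*Proof:* Let $\hat{\mathcal X}$ be the set of finite binary strings, and let $\mathcal X=\hat{\mathcal X}^2\times\{0,1,2\}$. Set $\rho((w_1,w_2,b),w)=1$ if $b\ne0$ and $w\ne w_b$, and set it to zero otherwise.

Take integers $r\ge3$ and $K\ge1$, and put $s=4r$, $N=4rK$. We use source sequences made of $K$ segments. A segment consists of $3r$ copies of $(w_1,w_2,0)$ followed by $r$ copies of $(w_1,w_2,b)$, where $w_1,w_2\in\{0,1\}^{3r}$ and $b\in\{1,2\}$. Reference code $c\in\{1,2\}$ transmits $w_c$ during the first $3r$ instants of each segment and outputs it during the last $r$. On each segment one of the two codes has distortion zero and the other at most $r$. The better code thus has total distortion at most $Kr/2$.

Now take any $(E,D)\in\mathcal F^0(R)$, and choose the triples $(w_1,w_2,b)$ uniformly and independently. Consider one segment, and condition on the earlier segments and on the randomization sequence. The first $3r$ channel bits $z$ of the segment are then a function of $(w_1,w_2)$. Given $z$, all possible outputs during the last $r$ instants lie in a set $S(z)$ of size at most $2+4+\dots+2^r<2^{r+1}$. The number of pairs $(w_1,w_2)$ with both entries in $S(z(w_1,w_2))$ is therefore at most
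$$2^{3r}\cdot2^{2r+2}\le\tfrac12\,2^{6r}.$$
Since $b$ is independent of the pair, $w_b\notin S(z)$ with conditional probability at least $1/4$. In that case the distortion on the segment is $r$.

With probability at least $4^{-K}$ this happens on every segment, and then $\Delta\ge Kr/2=N/8$. Hence some fixed $\mathbf x$ satisfies
$$\Pr\{\Delta/N\ge1/8\}\ge4^{-K}.\tag{8}$$

Here $a=\log2$ and $H=(4r+1)\log2$, so $aH<4r$. Fix $K\ge512C_1$ and $\varepsilon=1/8$. Then $N>C_1aH/\varepsilon^3$ for every $r$. As $r\to\infty$, the quantity $(a/H^\gamma)^{1/3}N^{2/3}$ grows like $r^{(2-\gamma)/3}$. The proposed bound tends to zero, contradicting (8). □
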